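\documentclass{article}

\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rk}[lemma]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SA}{\mathfrak{S}_A}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\oP}{o_{\P}}

\title{Ghost eigenvectors of covariance matrices estimated by importance sampling, and variance collapse in high-dimensional cross-entropy schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
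The importance sampling estimator of a conditional Gaussian covariance matrix is unbiased for every auxiliary distribution. We show that its lowest eigenvectors remember the auxiliary distribution all the same. Suppose that this distribution has variance $\lambda<1$ along a direction $v$ unrelated to the conditioning event, and that the likelihood ratio has stability index $\alpha\in(1,2]$. Then an isolated eigenvalue appears below the bulk if and only if $\lambda<\alpha/(1+\alpha)$, and its eigenvector has limiting squared overlap $1-\lambda/(\alpha(1-\lambda))$ with $v$. This limit is the same for all sample sizes $n$ and dimensions $d$ with $n\gg d\gg\log n$, even where the estimator is consistent in operator norm. For a single spike it equals $1-\lambda$ up to $\lambda=1/2$ and vanishes from $\lambda=2/3$ on. We then feed the lowest eigenpair back into the auxiliary distribution, as projected cross-entropy schemes do, with $n$ proportional to $d$. We identify the limiting recursion and show that it has a trap, in which the direction freezes at a wrong position and the variance vanishes doubly exponentially fast. A wrong direction of small variance $\lambda$ lies in the trap unless $\log(n/d)\geq(1+o(1))(9\pi/(16\lambda))^{1/3}$.
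\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The lowest eigenvectors of an importance sampling estimator}

Let $f$ be the standard Gaussian density on $\R^d$ and $A$ a set of probability $p>0$ under $f$. Write $f|_A$ for the conditional density and $\mu_A$, $\Sigma_A$ for its mean and covariance matrix. Given an auxiliary density $g$, we study the random matrix
\begin{equation}\label{eq:model}
\hat\Sigma_A=\frac1n\sum_{i=1}^n\ell_A(X_i)(X_i-\mu_A)(X_i-\mu_A)^\top,\qquad \ell_A=\frac{f|_A}{g},\qquad X_i \text{ i.i.d.}\sim g.
\end{equation}
Beh, Morio and Simatos~\cite{BMS} proposed it as a model for the covariance update of cross-entropy (CE) algorithms. In their setting $A$ depends on finitely many directions and $g$ is Gaussian with a spiked covariance matrix, whose smallest eigenvalue is $\lambda_1<1$. In what they call the bad case, where the spikes are orthogonal to the directions defining $A$, they prove that the error in operator norm passes from $+\infty$ to $0$ around $n=d^{1/\lambda_1}$. Related sample size results concern scalar estimators~\cite{CD,BFMS} and the Kullback--Leibler divergence along CE iterations~\cite{BSS}.

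The transition of~\cite{BMS} is caused by the largest eigenvalues of $\hat\Sigma_A$. The spectral algorithm tested there discards these and keeps the \emph{lowest} eigenvector, which becomes the spike of the next auxiliary distribution. This leads to the following question. The expectation of $\hat\Sigma_A$ does not depend on $g$: do its lowest eigenvectors also forget $g$, or does a wrong spike reproduce itself? We show that a sufficiently narrow spike does reproduce itself, and that increasing the sample size does not weaken its imprint on the eigenvectors.

The closest random matrix results concern Gaussian sample covariance matrices whose weights depend on a few coordinates. Their outliers and overlaps were computed by Lu and Li~\cite{LL} and Mondelli and Montanari~\cite{MM} for one coordinate, and by Kova\v{c}evi\'c, Zhang and Mondelli~\cite{KZM} for several. See also P\'ech\'e~\cite{Peche} on outliers created by weighting alone, and~\cite{BBCR}. The functions $\theta$ and $K$ of~\eqref{eq:theta-K} below come from this literature. The theorems in~\cite{LL,MM,KZM,Peche} assume that the weights are bounded and that $n/d$ has a finite limit. Here the weights may have infinite variance and $n/d$ may be superpolynomial in $d$, so that the relevant eigenvalues have to be resolved in a vanishing window while $\norm{\hat\Sigma_A}$ may diverge. In another direction, the smallest eigenvalue of a sample covariance matrix is known to be robust to heavy tails~\cite{SV,KM}. Part~(i) of Theorem~\ref{thm:main} is an instance of this principle, but such bounds do not describe the spectrum inside the window.

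\subsection{Notation}

Unless stated otherwise, limits are taken as $d\to\infty$ with $n=n(d)$. We write $u\gg v$ if $v/u\to0$, and $\Rightarrow$ for convergence in probability. An event holds w.h.p.\ if its probability tends to one. The orthogonal projection on a subspace $V$ is $P_V$, and $\succeq$ is the order on symmetric matrices. Throughout, $X\sim g$, $Y_A\sim f|_A$, and $N$ is a real standard Gaussian variable.

The eigenvalues of $\Sigma_A$ are $l_1\leq\dots\leq l_d$, and $k\geq0$ is the number of them that are smaller than $1$. The eigenvalues of $\hat\Sigma_A$ are $\hat l_1\leq\dots\leq\hat l_d$, with orthonormal eigenvectors $\hat u_1,\dots,\hat u_d$.

\subsection{Main results}

We make three assumptions. The first two follow the framework of~\cite{BMS}, with finite-dimensional data that are kept fixed so that limits exist.

\begin{assumption}\label{ass:A}
We have $A=A_0\times\R^{d-q}$, where $q$ and $A_0\subset\R^q$ do not depend on $d$ and $p>0$. With $\SA=\R^q\times\{0\}$, the restriction of $\Sigma_A$ to $\SA$ does not have the eigenvalue $1$.
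\end{assumption}

Thus $\mu_A\in\SA$, and $\Sigma_A$ is the identity on $\SA^\perp$. The auxiliary distribution may have both good spikes, lying in $\SA$, and bad ones.

\begin{assumption}\label{ass:g}
The density $g$ is that of $N(\mu_g,\Sigma_g)$, with $\mu_g\in\SA$ and
\[ \Sigma_g=I+\Delta+\sum_{j=1}^r(\lambda_j-1)v_jv_j^\top\succ0. \]
Here $\mathrm{Im}(\Delta)\subset\SA$, the $v_j$ are orthonormal vectors of $\SA^\perp$, and $0<\lambda_1<\dots<\lambda_r<1$. The parameters $\mu_g$, $\Delta$, $r\geq1$ and $\lambda_j$ do not depend on $d$.
\end{assumption}

Nothing in $f|_A$ distinguishes $v_j$ from any other unit vector of $\SA^\perp$. The last assumption defines the stability index $\alpha$ of the weights.

\begin{assumption}\label{ass:tail}
For some $\alpha\in(1,2]$, the function
\[ \psi(s)=\E\left(\frac{s\,\ell_A(X)^2}{1+s\,\ell_A(X)}\right) \]
is regularly varying with index $\alpha-1$ as $s\downarrow0$.
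\end{assumption}

It is automatically satisfied in the bad case $\Delta=0$, among others.

\begin{lemma}\label{lemma:index}
Under Assumptions~\ref{ass:A} and~\ref{ass:g}, Assumption~\ref{ass:tail} holds:
\begin{itemize}
\item with $\alpha=2$, if $\E\ell_A(X)^2<\infty$;
\item with index $\alpha$, if $\P(\ell_A(X)>x)$ is regularly varying with index $-\alpha\in[-2,-1)$;
\item with $\alpha=\min(2,\frac1{1-\lambda_1})$, if $\lambda_{\min}(I+\Delta)>\lambda_1$.
\end{itemize}
\end{lemma}

Let $\sigma$ solve $\sigma\psi(\sigma)=d/n$ and put $\varepsilon=\psi(\sigma)$. This will be the width of the bulk. It satisfies $\varepsilon=(d/n)^{1-1/\alpha+o(1)}$ when $n\gg d$. Finally, let
\[ a_j=\frac{\lambda_j}{1-\lambda_j},\qquad \bar a_i=\min(a_i,\alpha)\ \text{ for } i\leq r,\qquad \bar a_i=\alpha\ \text{ for } i>r. \]
We will see that $a_j\geq\alpha-1$ always holds.

\begin{theorem}\label{thm:main}
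Suppose that Assumptions~\ref{ass:A}--\ref{ass:tail} hold and that $n\gg d\gg\log n$.
\begin{enumerate}
\item[(i)] We have $\hat l_i\Rightarrow l_i$ for $i\leq k$. Moreover $\norm{\hat\Pi-\Pi}\Rightarrow0$, where $\hat\Pi$ and $\Pi$ project on the $k$ lowest eigenvectors of $\hat\Sigma_A$ and $\Sigma_A$.
\item[(ii)] For every fixed $i\geq1$ and every $j\leq r$, we have $\norm{P_{\SA}\hat u_{k+i}}\Rightarrow0$,
\begin{equation}\label{eq:overlap}
\langle\hat u_{k+i},v_j\rangle^2\Rightarrow
\begin{cases}\left(1-\dfrac{\lambda_j}{\alpha(1-\lambda_j)}\right)_+&\text{if } i=j,\\ 0&\text{if } i\neq j,\end{cases}
\end{equation}
and
\begin{equation}\label{eq:location}
\frac{\hat l_{k+i}-1}{\varepsilon}\Rightarrow-\frac{\bar a_i}{\alpha-1}\left(\frac{\alpha-1}{\bar a_i-\alpha+1}\right)^{1/\alpha},
\end{equation}
where the limit is $-\infty$ if $\bar a_i=\alpha-1$.
\end{enumerate}
\end{theorem}

The value of~\eqref{eq:location} at $\bar a_i=\alpha$ is the lower edge of the bulk. Read from below, the spectrum therefore consists of the $k$ true spikes, then of one isolated eigenvalue for each bad spike with $\lambda_j<\alpha/(1+\alpha)$, and then of the bulk. We call the eigenvectors of the middle group \emph{ghosts}. Their eigenvalues tend to $1$, so they do not contradict consistency. But their distance to the bulk remains at least of the order of its width, and their overlaps do not depend on $n$. Lemma~\ref{lemma:index} gives at once the following special case.

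\begin{cor}\label{cor:bad}
Under Assumptions~\ref{ass:A} and~\ref{ass:g} with $\Delta=0$, if $n\gg d\gg\log n$, then
\[ \langle\hat u_{k+1},v_1\rangle^2\Rightarrow
\begin{cases}
1-\lambda_1&\text{if } \lambda_1\leq\frac12,\\[1mm]
\dfrac{2-3\lambda_1}{2-2\lambda_1}&\text{if } \frac12\leq\lambda_1\leq\frac23,\\[3mm]
0&\text{if } \lambda_1\geq\frac23.
\end{cases} \]
\end{cor}

This limit does not involve $A$, and it is the same on both sides of the threshold $d^{1/\lambda_1}$ of~\cite{BMS}.

\begin{rk}\label{rk:centered}
In practice $p$ and $\mu_A$ are unknown, so the weights are normalized by their sum and the sample is centered at its weighted mean. All the statements of Theorem~\ref{thm:main} about eigenvectors hold for this estimator too (see Section~\ref{subsub:centered}).
\end{rk}

The mechanism is as follows. Below the bulk, $\hat\Sigma_A$ behaves as if each weight $\ell$ had been replaced by $\ell/(1+s\ell)$ for some small $s$. This removes an amount $\psi(s)$ of variance from a generic direction. It removes more from $v_j$, because large weights occur where $|\langle X,v_j\rangle|$ is large, and an exact differential equation relates the two losses (Lemma~\ref{lemma:ode}). The main difficulty is to justify the replacement with an error smaller than these vanishing losses. Proposition~\ref{prop:equivalent} does so without any moment assumption on the weights.

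When $\E\ell_A(X)^2<\infty$, the threshold $2/3$ has a familiar interpretation. The off-diagonal entries in the row $v_j$ of $\hat\Sigma_A$ then have $\lambda_j/(2\lambda_j-1)$ times the variance of the others. An outlier appears when this ratio exceeds $2$, as it does for a vertex of large degree in a random graph~\cite{ADK,TY}. With infinite variance the semicircle law is replaced by stable laws of two kinds.

\begin{prop}\label{prop:stable}
In the setting of Theorem~\ref{thm:main}, the following weak limits hold in probability.
\begin{enumerate}
\item[(i)] The measure $\frac1d\sum_i\delta_{(\hat l_i-1)/\varepsilon}$ converges to the probability measure $\rho_\alpha$ such that $\int(\xi+t^{-1}+t^{\alpha-1})^{-1}\rho_\alpha(d\xi)=t$ for $0<t<(\alpha-1)^{-1/\alpha}$.
\item[(ii)] Suppose that $a_1=\alpha-1$, as happens when $\Delta=0$ and $\lambda_1\leq1/2$. Then there is a deterministic $\varepsilon_1\gg\varepsilon$ such that $(\hat l_{k+1}-1)/\varepsilon_1\Rightarrow-1$, and $\sum_i\langle\hat u_i,v_1\rangle^2\delta_{(\hat l_i-1)/\varepsilon_1}$ converges to the probability measure $\nu_\alpha$ on $\{-1\}\cup[0,\infty)$ such that
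\[ \int\frac{\nu_\alpha(d\xi)}{\xi+y}=\frac1{y-y^{1-\alpha}},\qquad y>1. \]
\end{enumerate}
\end{prop}

The measure $\rho_\alpha$ is a totally skewed free stable law, and $\nu_\alpha$ is the Boolean stable law~\cite{SW} that corresponds to it under the Bercovici--Pata bijection~\cite{BP}. The latter has an atom of mass $1/\alpha$ at $-1$ (the atoms of Boolean stable laws are listed in~\cite{HS}). This atom is the ghost, and its mass is the value $1-\lambda_1$ in Corollary~\ref{cor:bad}.

\section{Ghosts in cross-entropy schemes: lock-in and variance collapse}\label{sec:CE}

We describe a feedback loop in Section~\ref{sub:loop}, give its limit in Section~\ref{sub:recursion}, and draw the consequences in Section~\ref{sub:implications}.

\subsection{Motivation: reusing the lowest eigenpair}\label{sub:loop}

The scheme called CE-eig in~\cite{BMS} is a rank-one version of the method of~\cite{EMS}. It builds the next auxiliary covariance matrix from the lowest eigenpair of the current estimate. In the experiments of~\cite{BMS} it performs poorly, and its smallest variance drops toward zero over the iterations. The theory there explains why a small variance is harmful. Our aim is to explain how it can arise.

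To isolate the covariance update, we keep $A$ fixed and the auxiliary mean at $0$. Start from a deterministic $\hat\lambda^{(0)}=\lambda^{(0)}\in(0,1]$ and a unit vector $\hat v^{(0)}\perp\SA$. At step $t$, compute~\eqref{eq:model} from a fresh sample drawn from
\begin{equation}\label{eq:loop}
g_t=N\big(0,\ I+(\hat\lambda^{(t)}-1)\hat v^{(t)}\hat v^{(t)\top}\big),\quad\text{and set}\quad(\hat\lambda^{(t+1)},\hat v^{(t+1)})=(\hat l_1,\hat u_1).
\end{equation}
(If $\hat l_1=0$, an event whose probability will vanish, keep the previous pair.) The choice $\lambda^{(0)}=1$ is the usual initialization $g_0=f$. We work in the regime
\[ \frac{d}{np}\to\gamma\in(0,1), \]
in which the distance from a ghost eigenvalue to $1$ no longer vanishes.

\subsection{The limiting recursion}\label{sub:recursion}

For $\lambda\in[0,1]$ and $s\geq0$, let
\[ H=H(\lambda,s)=\frac{s\sqrt\lambda\,e^{(1-\lambda)N^2/2}}{1+s\sqrt\lambda\,e^{(1-\lambda)N^2/2}}. \]
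For $\lambda\in(0,1]$, define
\[ \Lambda(\lambda)=\max_{s>0}\ \frac1s\min\big(\E H-\gamma,\ \lambda\,\E(HN^2)\big),\qquad\lambda^{(t+1)}=\Lambda(\lambda^{(t)}). \]
The map $\Lambda$ takes values in $(0,1)$ and depends only on $\gamma$.

\begin{theorem}\label{thm:loop}
Suppose that Assumption~\ref{ass:A} holds, that $d/(np)\to\gamma\in(0,1)$, and that every $\lambda\in\{\lambda^{(t)}:t\geq0\}$ satisfies
\begin{equation}\label{eq:hidden}
\gamma>(1-l_1)^2\qquad\text{or}\qquad4\lambda\log(\sqrt2/\gamma)<l_1.
\end{equation}
Then there is a constant $C_\gamma$ such that, for every fixed $t$,
\[ \hat\lambda^{(t)}\Rightarrow\lambda^{(t)},\qquad\norm{P_{\SA}\hat v^{(t)}}\Rightarrow0,\qquad1-\langle\hat v^{(t+1)},\hat v^{(t)}\rangle^2\leq C_\gamma\lambda^{(t)}+\oP(1). \]
\end{theorem}

The first condition in~\eqref{eq:hidden} says that the true spike $l_1$ is too weak to leave the bulk when $g=f$. The second allows it to be strong, provided the wrong spike is narrow enough. The long-run behavior of the recursion is decided by
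\[ \Gamma(\lambda_0)=\max\big\{\E H(\lambda,s)-\lambda s:\ 0\leq\lambda\leq\lambda_0,\ 0\leq s\leq\E(H(\lambda,s)N^2)\big\}. \]

\begin{prop}\label{prop:map}
\begin{enumerate}
\item[(i)] The map $\Lambda$ is continuous and nondecreasing, and $\Lambda(\lambda)\sim c_\gamma\lambda^{3/2}$ as $\lambda\downarrow0$, for some $c_\gamma\in(0,\infty)$.
\item[(ii)] If $\gamma\leq\Gamma(\lambda^{(0)})$, then $\inf_t\lambda^{(t)}>0$. If $\gamma>\Gamma(\lambda^{(0)})$, then $\lambda^{(t)}$ decreases to $0$ and $(2/3)^t\log(1/\lambda^{(t)})$ has a limit in $(0,\infty)$.
\item[(iii)] We have $0<\Gamma<1/2$ on $(0,1]$, and
\[ \log\frac1{\Gamma(\lambda)}\sim\left(\frac{9\pi}{16\lambda}\right)^{1/3}\quad\text{as }\lambda\downarrow0. \]
\end{enumerate}
\end{prop}

\subsection{Implications}\label{sub:implications}

Say that the loop is \emph{trapped} if the conclusions of Theorem~\ref{thm:loop} hold and $\lambda^{(t)}\to0$. In the limit $d\to\infty$, the direction then stays orthogonal to $\SA$, the angles between successive directions are summable, and the variance is $\exp(-(C+o(1))(3/2)^t)$ for some $C>0$.

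\begin{cor}\label{cor:trap}
Suppose that Assumption~\ref{ass:A} holds and that $d/(np)\to\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\gamma>(1-l_1)^2$, the loop started from $g_0=f$ is trapped if and only if $\gamma$ exceeds the universal constant $\Gamma(1)\in(0,1/2)$.
\item[(ii)] There is $\lambda_A>0$, depending only on $l_1$, such that for $\lambda^{(0)}<\lambda_A$ the loop is trapped if and only if $\gamma>\Gamma(\lambda^{(0)})$.
\end{enumerate}
\end{cor}

By (i), the loop can create a wrong direction out of noise and then lock on it. By (ii), no sample size linear in $d$ removes the trap. Extra samples also shrink it very slowly: as $\gamma\downarrow0$, it contains every wrong direction of variance below
\[ (1+o(1))\,\frac{9\pi}{16\log^3(1/\gamma)}. \]
Inside the trap, the exponent $1/\lambda^{(t)}$ of the sample size required by~\cite{BMS} grows doubly exponentially.

These conclusions agree qualitatively with the experiments of~\cite{BMS}. They are proved for the loop~\eqref{eq:loop}, with $d\to\infty$ before $t\to\infty$. The full algorithm also updates the mean and the set $A$, and we make no claim about those updates.

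\section{Proofs}\label{sec:proofs}

Section~\ref{sub:preliminary} contains the random matrix estimates. The results of Section~\ref{sec:intro} are proved in Sections~\ref{sub:proof-main} and~\ref{sub:proof-other}, and those of Section~\ref{sec:CE} in Sections~\ref{sub:proof-loop} and~\ref{sub:proof-map}.

\subsection{Preliminary results}\label{sub:preliminary}

We use Gordon's comparison inequality~\cite{Gordon} in the form given in~\cite{TOH}. Let the matrix $\mathsf Y$ and the vectors $\mathsf N,\mathsf N'$ have i.i.d.\ standard Gaussian entries, let $u,b$ range over compact sets, and let $F$ be continuous. Then for every real $y$,
\begin{multline}\label{eq:Gordon}
\P\Big(\min_u\max_b\{b^\top\mathsf Yu+F(u,b)\}<y\Big)\\
\leq2\,\P\Big(\min_u\max_b\{\norm u\,b^\top\mathsf N+\norm b\,u^\top\mathsf N'+F(u,b)\}\leq y\Big).
\end{multline}
The first lemma combines it with the classical leave-one-out method. What matters is that the errors are controlled by $\sum h_i^2$, which can be much smaller than $\sum h_i$.

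\begin{lemma}\label{lemma:weights}
Fix $\eta\in(0,1)$ and let $m\to\infty$ with $\log n=o(m)$. Let $y_1,\dots,y_n$ be i.i.d.\ $N(0,I_m)$. Let $w_i\geq0$, $\zeta_i\in\R$ and $x\to0$ be deterministic, possibly depending on $m$. Put
\[ h_i=\frac{w_i}{1+w_i},\qquad\Theta=\sum_ih_i-m+xm,\qquad B=\sum_iw_iy_iy_i^\top-\Theta I, \]
and suppose that $\sum_ih_i^2\leq(1-\eta)m$. Then $B\succ0$ w.h.p., $\tr B^{-1}\Rightarrow1$, and
\begin{equation}\label{eq:min}
\min_{u\in\R^m}\Big\{\sum_iw_i(\zeta_i+y_i^\top u)^2-\Theta\norm u^2\Big\}=\sum_ih_i\zeta_i^2+\oP(1)\sum_ih_i^2\zeta_i^2.
\end{equation}
\end{lemma}

\begin{proof}
We may discard the indices with $w_i=0$. Let $\beta=\eta^2/16$. The constants $C,c_0>0$ depend only on $\eta$. In Steps 1--3 we let $x$ range over $[-1,\beta]$, and all estimates are uniform in $x$. For a set $J$ of at most two indices, put $S_J=\sum_{i\notin J}w_iy_iy_i^\top$ and $B_J=S_J-\Theta I$.

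\medskip\noindent\emph{Step 1: a spectral gap.} Let $\mathsf Y$ have rows $y_i^\top$, $i\notin J$. Then
\[ \lambda_{\min}(S_J)=\min_{\norm u=1}\max_b\Big\{2b^\top\mathsf Yu-\sum_{i\notin J}b_i^2/w_i\Big\}. \]
Let $t=(1-\eta)^{-1/2}$ and $\tilde h_i=w_i/(1+tw_i)\leq h_i$. Apply~\eqref{eq:Gordon} with $b$ in a ball. On the right-hand side, use $2\norm b\norm{\mathsf N'}\leq t\norm b^2+\norm{\mathsf N'}^2/t$ and the choice $b_i=\tilde h_i\mathsf N_i$. Letting the radius of the ball grow, we get
\[ \P(\lambda_{\min}(S_J)<y)\leq2\,\P\Big(\sum_{i\notin J}\tilde h_i\mathsf N_i^2-\norm{\mathsf N'}^2/t\leq y\Big). \]
Since $h_i-\tilde h_i\leq(t-1)h_i^2$ and $\sum h_i^2\leq m/t^2$, the variable on the right has mean at least
\[ \sum_ih_i-m+(1-1/t)^2m-2\ \geq\ \sum_ih_i-m+4\beta m-2. \]
Its coefficients are bounded by $1$ and their squares sum to at most $2m$. Let $\Omega$ be the event that $\lambda_{\min}(S_J)\geq\sum_ih_i-m+2\beta m$ for all $|J|\leq2$. Bernstein's inequality and a union bound give $\P(\Omega^c)\leq e^{-c_0m}$ for large $m$. On $\Omega$ we have $B_J\succeq\beta mI$ for all $J$ and $x$.

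\medskip\noindent\emph{Step 2: removing one index.} Let $G_J$ be obtained by applying the function $y\mapsto1/\max(y,\beta m)$ to $B_J$. Then $\norm{G_J}\leq1/(\beta m)$, $G_J$ is independent of $(y_i)_{i\in J}$, and $G_J=B_J^{-1}$ on $\Omega$. Write $G,G_i,G_{ij}$ for these matrices, and set
\[ T=\tr G,\quad\bar T=\E T,\quad T_i=y_i^\top G_iy_i,\quad\chi_i=\frac{w_iT_i}{1+w_iT_i}\leq h_i\max(1,T_i). \]
In particular $\E\chi_i^2\leq Ch_i^2$. On $\Omega$, the Sherman--Morrison formula gives $w_iy_i^\top Gy_i=\chi_i$ and
\begin{equation}\label{eq:SM}
0\leq\tr G_i-T=\frac{w_iy_i^\top G_i^2y_i}{1+w_iT_i}\leq\frac{\chi_i}{\beta m}.
\end{equation}
By the Efron--Stein inequality, $\Var T\leq\sum_i\E(T-\tr G_i)^2\leq C/m$. Also $\E T_i=\E\tr G_i$ and $\E(T_i-\tr G_i)^2=2\E\tr G_i^2\leq C/m$. Therefore
\begin{equation}\label{eq:Ti}
\E(T_i-\bar T)^2\leq\frac Cm,\qquad|\E T_i-\bar T|\leq\frac{Ch_i}m+Ce^{-c_0m}.
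\end{equation}

\medskip\noindent\emph{Step 3: the trace.} On $\Omega$ we have $m=\tr(BG)=\sum_i\chi_i-\Theta T$. As $\chi_i-h_iT_i=(1-T_i)h_i\chi_i$, this reads
\[ m(1-T)+xmT=\sum_i(1-T_i)h_i\chi_i+\sum_ih_i(T_i-T). \]
Take expectations. Both sides have $L^2$ norm $O(n+m)$, so $\Omega^c$ contributes $o(1)$. By~\eqref{eq:Ti}, the last sum has expectation $O(1)$, and replacing $1-T_i$ by $1-\bar T$ in the first sum costs at most $Cm^{-1/2}\sum h_i^2$. Hence
\begin{equation}\label{eq:self}
(1-\bar T)Q+x\bar T=O(m^{-1/2}),\qquad Q=1-\frac1m\sum_ih_i\E\chi_i.
\end{equation}
Moreover $Q\geq1-(1-\eta)\max(1,\bar T)-Cm^{-1/2}$. So, for large $m$, $Q\geq\eta/2$ whenever $\bar T\leq1+\eta/2$.

If $\bar T=1+\eta/2$, the left-hand side of~\eqref{eq:self} is at most $-\eta^2/4+3\beta/2<0$, which is impossible for large $m$. Now $\bar T$ is continuous in $x$. At $x=-1$ we have $B\succeq mI$ on $\Omega$, so $\bar T\leq1+o(1)$ there. It follows that $\bar T<1+\eta/2$ on all of $[-1,\beta]$, and then $|1-\bar T|\leq C(|x|+m^{-1/2})$ by~\eqref{eq:self}. For $x\to0$ we conclude that $T\Rightarrow1$.

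\medskip\noindent\emph{Step 4: the quadratic form.} Let
\[ \delta_m=\max_i|T_i-1|+\max_{i\neq j}|y_i^\top G_{ij}y_j|. \]
By Bernstein's inequality for Gaussian quadratic forms, each of $|T_i-\tr G_i|$ and $|y_i^\top G_{ij}y_j|$ exceeds a fixed $\delta>0$ with probability exponentially small in $m$. A union bound, \eqref{eq:SM} and Step~3 give $\delta_m\Rightarrow0$.

On $\Omega$ the minimum in~\eqref{eq:min} equals $\sum_{i,j}R_{ij}\zeta_i\zeta_j$, where $R_{ij}=w_i\mathbf 1_{i=j}-w_iw_jy_i^\top Gy_j$. The Sherman--Morrison formula gives
\[ R_{ii}=\frac{w_i}{1+w_iT_i},\qquad R_{ij}=-R_{ii}\,\frac{w_j}{1+w_jy_j^\top G_{ij}y_j}\,y_i^\top G_{ij}y_j\quad(i\neq j), \]
and $y_j^\top G_{ij}y_j\geq T_j$. Thus, on $\Omega\cap\{\delta_m\leq\delta\}$ with $\delta\leq1/2$,
\[ |R_{ii}-h_i|=|1-T_i|h_iR_{ii}\leq2\delta h_i^2,\qquad|R_{ij}|\leq4\delta h_ih_j. \]
The first bound handles the diagonal terms. Multiplying the $y_i$ by independent uniform signs changes neither their joint law nor this event, and it multiplies $R_{ij}$ by the product of the two signs. Averaging over the signs,
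\[ \E\Big[\Big(\sum_{i\neq j}R_{ij}\zeta_i\zeta_j\Big)^2;\ \Omega,\ \delta_m\leq\delta\Big]\leq32\,\delta^2\Big(\sum_ih_i^2\zeta_i^2\Big)^2. \]
Since $\delta$ is arbitrary, \eqref{eq:min} follows.
\end{proof}

We return to $\hat\Sigma_A$. For the rest of this subsection, Assumption~\ref{ass:A} holds, $n\to\infty$, $d\gg\log n$, and $V\supset\SA$ is a subspace of fixed dimension. The density $g$ is the product of a positive density on $V$, which may depend on $d$, and of the standard Gaussian density on $V^\perp$. Put
\[ m=\dim V^\perp,\quad c=\frac mn,\quad\ell=\ell_A(X),\quad z=P_V(X-\mu_A),\quad h_s=\frac{s\ell}{1+s\ell}. \]
The pair $(\ell,z)$ is independent of $P_{V^\perp}X$. For $s>0$ and a unit vector $e\in V$, define
\begin{equation}\label{eq:theta-K}
\theta(s)=\frac{\E h_s-c}s,\qquad K(s)=\frac{\E(h_szz^\top)}s,\qquad D_e(s)=\frac cs+\E\big(\ell h_s\langle e,z\rangle^2\big).
\end{equation}
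Call a sequence $s=s(d)>0$ \emph{admissible} if it is bounded and $\limsup\E h_s^2/c<1$.

Let $W$ be the compression of $\hat\Sigma_A$ to $V^\perp$. When $W\succ\theta(s)I$, define a symmetric operator $\hat K(s)$ on $V$ by
\[ a^\top\hat K(s)a=\min_{u\in V^\perp}\big\{(a+u)^\top\hat\Sigma_A(a+u)-\theta(s)\norm u^2\big\}. \]
By definition,
\begin{equation}\label{eq:order}
\hat\Sigma_A\succeq\hat K(s)\oplus\theta(s)I_{V^\perp}.
\end{equation}
Moreover $\hat K(s)-\theta(s)I$ is the Schur complement of $W-\theta(s)I$ in $\hat\Sigma_A-\theta(s)I$. So it has as many negative eigenvalues as $\hat\Sigma_A-\theta(s)I$, and its inverse, when it exists, is the compression of $(\hat\Sigma_A-\theta(s)I)^{-1}$ to $V$.

\begin{prop}\label{prop:equivalent}
If $s$ is admissible, then $W\succ\theta(s)I$ w.h.p.\ and $\frac1{ns}\tr(W-\theta(s)I)^{-1}\Rightarrow1$. For all deterministic unit vectors $e,e'\in V$,
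\[ e^\top\big(\hat K(s)-K(s)\big)e'=\oP\Big(\sqrt{D_e(s)D_{e'}(s)}\Big). \]
\end{prop}

\begin{proof}
Let $z_i=P_V(X_i-\mu_A)$, $y_i=P_{V^\perp}X_i$, $w_i=s\ell_A(X_i)$ and $h_i=w_i/(1+w_i)$. For large $d$, both $\sum h_i$ and $\sum h_i^2$ have variance at most $n\E h_s^2\leq m$. So $\sum h_i^2\leq(1-\eta)m$ w.h.p.\ for some $\eta>0$, and $ns\theta(s)=\sum h_i-m+xm$ with $x\Rightarrow0$. We can therefore apply Lemma~\ref{lemma:weights} conditionally on the $z_i$. As $B=ns(W-\theta(s)I)$, this gives the first two claims.

Let $\bar K=\frac1{ns}\sum_ih_iz_iz_i^\top$, and take $\zeta_i=\langle a,z_i\rangle$ with $a=e/\sqrt{D_e}\pm e'/\sqrt{D_{e'}}$. Since $h_s\leq s\ell$, the variable $\frac1{ns}\sum h_i^2\zeta_i^2$ has mean at most $\E(\ell h_s\langle a,z\rangle^2)\leq4$. So~\eqref{eq:min} gives $a^\top(\hat K-\bar K)a\Rightarrow0$, and polarization gives $e^\top(\hat K-\bar K)e'=\oP(\sqrt{D_eD_{e'}})$.

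Finally, $\E\bar K=K(s)$. Because $f|_A\leq f/p$, there is a constant $C$ such that $\E(\ell\norm z^4;\norm z^2>C\log n)\leq1/n$ for large $n$. Hence
\[ \Var(e^\top\bar Ke')\leq\frac{\E(\ell h_s\langle e,z\rangle^2\langle e',z\rangle^2)}{ns}\leq\frac{D_e}m\Big(CD_{e'}\log n+\frac1n\Big)=o(D_eD_{e'}), \]
where we used $D_e,D_{e'}\geq m/(ns)$ and the boundedness of $s$.
\end{proof}

The last preliminary result shows that the spectrum reaches the edge of the bulk.

\begin{lemma}\label{lemma:edge}
Let $\sigma',\varepsilon'>0$ be sequences with $\sigma'\varepsilon'\sim c$, and let $0<t_*<\infty$. Suppose that for every $t\in(0,t_*)$, the sequence $t\sigma'$ is admissible and $x_d(t):=(\theta(t\sigma')-1)/\varepsilon'\to x(t)$. Suppose also that $x$ is $C^1$ and increasing on $(0,t_*]$, with $x'(t_*)=0$. Then $(\hat l_i-1)/\varepsilon'\leq x(t_*)+\oP(1)$ for every fixed $i$.
\end{lemma}

\begin{proof}
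Let $\omega_1\leq\dots\leq\omega_m$ be the eigenvalues of $(W-I)/\varepsilon'$. By interlacing it is enough to bound $\omega_i$. Put $S_d(t)=\frac1m\sum_j(\omega_j-x_d(t))^{-1}$. Proposition~\ref{prop:equivalent} gives $S_d(t)\Rightarrow t$ for $t<t_*$, as well as $\omega_1\geq x(t_*)-\oP(1)$.

Given $\delta>0$, choose $t<t'<t_*$ with $x(t')-x(t)\leq\delta^2(t'-t)/2$. The first $i$ eigenvalues contribute $\oP(1)$ to $S_d(t)$ and $S_d(t')$. So on the event $\{\omega_i>x(t_*)+\delta\}$,
\[ S_d(t')-S_d(t)\leq\frac{x(t')-x(t)}{\delta^2}+\oP(1)\leq\frac{t'-t}2+\oP(1). \]
The left-hand side tends to $t'-t$ in probability, so the probability of this event vanishes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof-main}

We take $V=\SA\oplus\mathrm{span}(v_1,\dots,v_r)$ and put $\psi_j(s)=\E(\ell h_s\langle v_j,z\rangle^2)$. Since $\psi(s)=\E(\ell h_s)$ and $h_s/s=\ell(1-h_s)$,
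\begin{equation}\label{eq:losses}
\theta(s)=1-\psi(s)-\frac cs,\qquad K(s)v_j=(1-\psi_j(s))v_j,\qquad\E h_s^2=s^2\psi'(s).
\end{equation}
The second identity uses the invariance of $f|_A$ and $g$ under the reflection along $v_j$.

\subsubsection{The variance lost along a bad spike}

The variables $N_j=\langle Y_A,v_j\rangle$ are independent standard Gaussians. We have $\ell_A(Y_A)=L_0L_1\cdots L_r$ with independent positive factors, where $L_0$ is a function of $P_{\SA}Y_A$ and
\[ L_j=\sqrt{\lambda_j}\,e^{N_j^2/(2a_j)}. \]
The tail of $L_j$ is regularly varying with index $-a_j$. If $U$ is independent of these factors and $\P(U>y)=1/(1+y)$ for $y\geq0$, then
\begin{equation}\label{eq:product}
\psi(s)=\P(UL_0L_1\cdots L_r>1/s).
\end{equation}

\begin{lemma}\label{lemma:ode}
For every $j\leq r$ and $s>0$,
\begin{equation}\label{eq:ode}
s\psi_j'(s)=a_j\big(\psi_j(s)-\psi(s)\big).
\end{equation}
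Moreover $a_j\geq\alpha-1$, the function $\psi_j$ is regularly varying at $0$ with index $\alpha-1$, and as $s\downarrow0$,
\[ \frac{\psi(s)}{\psi_j(s)}\to\frac{a_j-\alpha+1}{a_j},\qquad\frac{s\psi'(s)}{\psi(s)}\to\alpha-1. \]
\end{lemma}

\begin{proof}
Let $h=s\ell_A(Y_A)/(1+s\ell_A(Y_A))$, so that $\psi=\E h$ and $\psi_j=\E(hN_j^2)$. We have $s\,\partial_sh=h(1-h)$ and $\partial h/\partial N_j=h(1-h)N_j/a_j$. Gaussian integration by parts gives
\[ \E\big(h(N_j^2-1)\big)=\E\Big(N_j\frac{\partial h}{\partial N_j}\Big)=\frac1{a_j}\E\big(N_j^2h(1-h)\big), \]
which is~\eqref{eq:ode}. By~\eqref{eq:product}, $\psi(s)$ is at least a positive constant times $\P(L_j>1/s)$. This forces $\alpha-1\leq a_j$.

Since $\psi_j\leq1$, integrating~\eqref{eq:ode} from $s$ to infinity gives
\[ \psi_j(s)=a_js^{a_j}\int_0^{1/s}F(y)\,dy,\qquad F(y)=y^{a_j-1}\psi(1/y). \]
The function $F$ is regularly varying at infinity with index $a_j-\alpha\geq-1$. Karamata's theorem~\cite[Theorem~1.5.11]{BGT}, which includes the index $-1$, gives $yF(y)/\int_0^yF\to a_j-\alpha+1$. This is the first limit. With~\eqref{eq:ode} it yields $s\psi_j'/\psi_j\to\alpha-1$, so $\psi_j$ is regularly varying with that index. The second limit is the monotone density theorem~\cite[Section~1.7.3]{BGT}, since $\psi$ is concave.
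\end{proof}

\subsubsection{Eigenvalues}

We work on two scales at once. Let $\Psi=\psi$ (the \emph{bulk scale}) or, only when $a_1=\alpha-1$, $\Psi=\psi_1$ (the \emph{outer scale}). Define $\sigma'$ by $\sigma'\Psi(\sigma')=d/n$ and let $\varepsilon'=\Psi(\sigma')$. Both tend to $0$. On the bulk scale $\varepsilon'=\varepsilon$, and on the outer scale we write $\varepsilon'=\varepsilon_1$. Let $b_0$ and $b_j$ be the limits at $0$ of $\psi/\Psi$ and $\psi_j/\Psi$, and put
\[ x(t)=-\frac1t-b_0t^{\alpha-1},\qquad t_*=((\alpha-1)b_0)^{-1/\alpha},\qquad t_j=(b_j-b_0)^{-1/\alpha}. \]
The function $x$ is increasing on $(0,t_*)$. We set $x(0)=-\infty$ and $x_*=\lim_{t\uparrow t_*}x(t)$. Lemma~\ref{lemma:ode} gives the following values.
\begin{itemize}
\item On the bulk scale, $b_0=1$ and $b_j=a_j/(a_j-\alpha+1)\in(1,\infty]$. Thus $x'(t_*)=0$,
\begin{equation}\label{eq:tj}
(\alpha-1)t_j^\alpha=a_j-\alpha+1,\qquad\text{and}\qquad t_j<t_*\iff a_j<\alpha.
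\end{equation}
\item On the outer scale, $b_1=1$ and all the other $b$'s vanish. Thus $t_1=1$, $x_*=0$, and $t_*=t_2=\dots=t_r=\infty$.
\end{itemize}

Fix $t\in(0,t_*)$ and let $s=t\sigma'$. By~\eqref{eq:losses} and Lemma~\ref{lemma:ode}, $\E h_s^2/c\to(\alpha-1)b_0t^\alpha<1$, so $s$ is admissible. Likewise $x_d(t)=(\theta(s)-1)/\varepsilon'\to x(t)$. Write $D_j=D_{v_j}(s)=c/s+\psi_j(s)$. Then
\[ \frac{\varepsilon'}{D_j}\to\frac t{1+b_jt^\alpha},\qquad\frac{1-\psi_j(s)-\theta(s)}{D_j}\to\delta_j:=\frac{1-(b_j-b_0)t^\alpha}{1+b_jt^\alpha}, \]
where the limits are $0$ and $-1$ if $b_j=\infty$. For $e\in\SA$, dominated convergence gives $D_e(s)\to0$ and $K(s)e\to\Sigma_Ae$. Let $D=I_{\SA}\oplus\mathrm{diag}(D_1,\dots,D_r)$. Proposition~\ref{prop:equivalent} now yields
\begin{equation}\label{eq:Schur-limit}
D^{-1/2}\big(\hat K(s)-\theta(s)I\big)D^{-1/2}\Rightarrow(\Sigma_A-I)|_{\SA}\oplus\mathrm{diag}(\delta_1,\dots,\delta_r).
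\end{equation}

Suppose that $t\notin\{t_1,\dots,t_r\}$. The limit is then invertible, by Assumption~\ref{ass:A}. Write $\xi_i=(\hat l_i-1)/\varepsilon'$. The two properties of the Schur complement give
\begin{equation}\label{eq:count}
\#\{i:\xi_i<x_d(t)\}=k+\#\{j:t_j<t\}\quad\text{w.h.p.},
\end{equation}
and
\begin{equation}\label{eq:Stieltjes}
\sum_i\frac{\langle\hat u_i,e\rangle^2}{\xi_i-x_d(t)}\Rightarrow S_e(t):=
\begin{cases}
\dfrac t{1-(t/t_j)^\alpha}&\text{if } e=v_j \text{ and } t_j>0,\\[2mm]
0&\text{if } e\in\SA,\text{ or } e=v_j\text{ and }t_j=0.
\end{cases}
\end{equation}

Letting $t$ vary in~\eqref{eq:count}, we find that $\xi_i\Rightarrow-\infty$ for $i\leq k$, that $\xi_{k+i}\Rightarrow x(t_i)$ when $i\leq r$ and $t_i<t_*$, and that all the other $\xi$'s are at least $x_*-\oP(1)$. On the bulk scale, Lemma~\ref{lemma:edge} shows that those of fixed index converge to $x_*$. Since $x(t)=-(1+t^\alpha)/t$ on that scale, \eqref{eq:tj} gives~\eqref{eq:location}. On the outer scale we obtain $\xi_{k+1}\Rightarrow-1$.

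\subsubsection{Eigenvectors}\label{subsub:eigenvectors}

Let $e$ be one of the $v_j$ or a unit vector of $\SA$, and let $\nu_d=\sum_i\langle\hat u_i,e\rangle^2\delta_{\xi_i}$. Every subsequence has a further subsequence along which, almost surely, \eqref{eq:Stieltjes} holds for all rational $t\in(0,t_*)\setminus\{t_1,\dots,t_r\}$ and the above statements on the $\xi_i$ hold. Fix such an outcome and let $\nu$ be any vague limit point of $\nu_d$.

The measure $\nu$ is carried by $[x_*,\infty)$ and the points $x(t_i)$ with $0<t_i<t_*$. For rational $t$ as above, $\nu_d$ eventually gives no mass to a neighborhood of $x(t)$, and $\xi\mapsto1/(\xi-x(t))$ vanishes at infinity. Hence
\begin{equation}\label{eq:nu}
\int\frac{\nu(d\xi)}{\xi-x(t)}=S_e(t).
\end{equation}

Suppose that $0<t_i<t_*$. Only $\xi_{k+i}$ approaches $x(t_i)$, so
\[ \langle\hat u_{k+i},e\rangle^2\to\nu(\{x(t_i)\})=\lim_{t\uparrow t_i}\big(x(t_i)-x(t)\big)S_e(t). \]
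This limit vanishes unless $e=v_i$. For $e=v_i$ it equals
\[ \frac{t_i^2x'(t_i)}\alpha=\frac{1-(\alpha-1)b_0t_i^\alpha}\alpha=1-\frac{a_i}\alpha, \]
by~\eqref{eq:tj} on the bulk scale and because $a_1=\alpha-1$ on the outer scale. The two scales together cover all $i\leq r$ with $a_i<\alpha$.

For any other fixed $i$, we have $\xi_{k+i}\to x_*$ on the bulk scale. By dominated convergence in~\eqref{eq:nu},
\[ \limsup\langle\hat u_{k+i},e\rangle^2\leq\nu(\{x_*\})=\lim_{t\uparrow t_*}\big(x_*-x(t)\big)S_e(t)=0, \]
because $x_*-x(t)=O((t_*-t)^2)$ while $S_e$ has at most a simple pole at $t_*$. These limits do not depend on the subsequence or on $\nu$, which completes the proof of (ii).

\subsubsection{The true spikes}

For $s=t\sigma$ with $t<t_*$, Proposition~\ref{prop:equivalent} gives $\hat K(s)\Rightarrow\Sigma_A|_V$, and $\theta(s)\to1$. So~\eqref{eq:order} gives $\hat\Sigma_A\succeq\Sigma_A-\oP(1)I$. By the law of large numbers, the compression of $\hat\Sigma_A$ to $V$ converges to $\Sigma_A|_V$. The min-max principle then gives $\hat l_i\Rightarrow l_i$ for $i\leq k$. If $k\geq1$, we also have
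\[ \sum_{i\leq k}l_i+(1-l_k)\big(k-\tr(\Pi\hat\Pi)\big)\leq\tr(\hat\Pi\Sigma_A)\leq\sum_{i\leq k}\hat l_i+\oP(1). \]
Since $\tr(\hat\Pi-\Pi)^2=2(k-\tr(\Pi\hat\Pi))$, this proves (i).

\subsubsection{Proof of Remark~\ref{rk:centered}}\label{subsub:centered}

Let $\mathcal G=\frac1n\sum_i\ell_A(X_i)\tilde X_i\tilde X_i^\top$ with $\tilde X_i=(1,X_i-\mu_A)\in\R\oplus\R^d$. Up to a positive scalar factor, the estimator in the remark is the Schur complement $\hat\Sigma^c$ of the first diagonal entry of $\mathcal G$. Thus $\hat\Sigma^c-\theta I$ has as many negative eigenvalues as $\mathcal G-\theta(0\oplus I)$, and its inverse is a block of the inverse of that matrix.

The proof of Proposition~\ref{prop:equivalent} applies unchanged with $(1,z)$ in place of $z$. Treating the new coordinate like those of $\SA$ adds a diagonal block equal to $1$ to the limit in~\eqref{eq:Schur-limit}. So~\eqref{eq:count} and~\eqref{eq:Stieltjes} hold for $\hat\Sigma^c$. The upper bounds on eigenvalues carry over because $\hat\Sigma^c\preceq\hat\Sigma_A$. Finally, \eqref{eq:order} becomes $\mathcal G\succeq(1\oplus\Sigma_A)-\oP(1)I$, which implies $\hat\Sigma^c\succeq\Sigma_A-\oP(1)I$. These are the only facts used above.

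\subsection{Proofs of Lemma~\ref{lemma:index} and Proposition~\ref{prop:stable}}\label{sub:proof-other}

\begin{proof}[Proof of Lemma~\ref{lemma:index}]
If $\E\ell^2<\infty$, then $\psi(s)\sim s\E\ell^2$. For the other two cases we use~\eqref{eq:product} and a theorem of Embrechts and Goldie~\cite{EG}. It states that the product of two independent positive variables has a regularly varying tail of index $-b<0$ if one factor has such a tail, and the tail of the other is either negligible compared to it or regularly varying with the same index. Note that $U$ has tail index $-1$.

In the second case, $\P(\ell_A(Y_A)>x)=\E(\ell;\ell>x)$ is regularly varying with index $1-\alpha\geq-1$ by Karamata's theorem, and the claim follows. In the third case, let $\lambda_0=\lambda_{\min}(I+\Delta)>\lambda_1$. Then $L_0\leq C\exp(\frac12(\lambda_0^{-1}-1)\norm y^2+C\norm y)$ with $y=P_{\SA}Y_A$. So $L_0$, like $L_2,\dots,L_r$, has a finite moment of some order larger than $a_1$. Hence $L_0L_1\cdots L_r$ has tail index $-a_1$, and $\psi$ has index $\min(1,a_1)=\min(2,\frac1{1-\lambda_1})-1$.
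\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
On the outer scale we showed that $\xi_{k+1}\Rightarrow-1$, and comparison with~\eqref{eq:location} gives $\varepsilon_1\gg\varepsilon$. With $e=v_1$ and $y=1/t$, \eqref{eq:nu} is the identity in (ii). It determines $\nu$ by analytic continuation, and letting $y\to\infty$ shows that $\nu$ has mass one. So the vague convergence is weak convergence.

For (i), the proof of Lemma~\ref{lemma:edge} gives $S_d(t)\Rightarrow t$ and $\omega_1\geq x_*-\oP(1)$ on the bulk scale. The same argument then identifies the limit of $\frac1m\sum_j\delta_{\omega_j}$. Interlacing transfers this limit from $W$ to $\hat\Sigma_A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loop}}\label{sub:proof-loop}

Fix $\lambda\in(0,1]$, and let $\varphi_\lambda$ be the density of $N(0,\lambda)$. Define
\begin{equation}\label{eq:two-functions}
\vartheta(s)=\frac{\E H-\gamma}s=\int\frac{\varphi_1\varphi_\lambda}{\varphi_\lambda+s\varphi_1}-\frac\gamma s,\qquad\kappa(s)=\frac{\lambda\E(HN^2)}s=\int\frac{y^2\varphi_1(y)\varphi_\lambda(y)}{\varphi_\lambda(y)+s\varphi_1(y)}\,dy.
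\end{equation}
The function $\kappa$ decreases from $1$ to $0$. We have $\vartheta'(s)=(\gamma-\E H^2)/s^2$, and $\E H^2$ increases from $0$ to $1$. Let $s_*$ solve $\E H^2=\gamma$. Then $\vartheta$ increases from $-\infty$ on $(0,s_*]$ and decreases afterwards, and $\vartheta(s_*)>0$ because $H>H^2$. Let $\bar s$ be the largest $s\leq s_*$ with $\vartheta(s)\leq\kappa(s)$. It follows that
\[ \Lambda(\lambda)=\max_s\min(\vartheta(s),\kappa(s))=\vartheta(\bar s)\in(0,1). \]

\begin{lemma}\label{lemma:step}
Let $g=N(0,I+(\lambda_d-1)vv^\top)$, where $\lambda_d\to\lambda\in(0,1]$, $\norm v=1$ and $\norm{P_{\SA}v}\to0$. If $d/(np)\to\gamma$ and~\eqref{eq:hidden} holds, then
\[ \hat l_1\Rightarrow\Lambda(\lambda),\qquad\norm{P_{\SA}\hat u_1}\Rightarrow0,\qquad1-\langle\hat u_1,v\rangle^2\leq\frac{\Lambda(\lambda)}{\vartheta(s_*)}+\oP(1). \]
\end{lemma}

\begin{proof}
Let $e$ be the normalized projection of $v$ on $\SA^\perp$, so that $\norm{v-e}\to0$. Take $V=\SA\oplus\R e$, identified with $\R^{q+1}$. The marginal of $g$ on $V$ converges pointwise to the density of $N(0,I_q)\otimes N(0,\lambda)$. For this limiting density, $h_{ps}$ is the indicator of $A$ times an independent copy of $H(\lambda,s)$. Write the expectations in~\eqref{eq:theta-K} as integrals against $f|_A$. Dominated convergence then gives
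\[ \frac{\E h_{ps}^2}c\to\frac{\E H^2}\gamma,\qquad\theta(ps)\to\vartheta(s),\qquad K(ps)\to\frac{\E H}s\,\Sigma_A|_{\SA}\oplus\kappa(s). \]
So $ps$ is admissible for $s<s_*$. The quantities $D_{e'}(ps)$ are bounded, so $\hat K(ps)$ has the same limit as $K(ps)$ by Proposition~\ref{prop:equivalent}.

\emph{Upper bound.} If $\bar s<s_*$, then for $s\in(\bar s,s_*)$ we have $e^\top\hat K(ps)e<\theta(ps)$ w.h.p., and so $\hat l_1<\theta(ps)$. If $\bar s=s_*$, apply Lemma~\ref{lemma:edge} with $\sigma'=p$, $\varepsilon'=\gamma$ and $x=(\vartheta-1)/\gamma$. In both cases $\hat l_1\leq\Lambda(\lambda)+\oP(1)$.

\emph{Lower bound.} Let $\delta(s)=l_1\E H/s-\vartheta(s)=(\gamma-(1-l_1)\E H)/s$. We claim that $\delta(\bar s)>0$. Under the first condition in~\eqref{eq:hidden}, this follows from $\E H\leq(\E H^2)^{1/2}\leq\sqrt\gamma$ at $\bar s$. For the second condition, note that $\E H>\gamma$ at $\bar s$. Jensen's inequality gives
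\[ \exp\left(\frac{\E(HN^2)}{4\E H}\right)\leq\frac{\E(He^{N^2/4})}{\E H}\leq\frac{\sqrt2}\gamma. \]
Since $\vartheta(\bar s)\leq\kappa(\bar s)$, we get $\E H-\gamma\leq4\lambda\log(\sqrt2/\gamma)\E H<l_1\E H$, as claimed.

For $s<\bar s$ we have $\kappa(s)\geq\vartheta(s)$, so~\eqref{eq:order} gives
\[ \hat l_1\geq\vartheta(s)+\delta(s)\norm{P_{\SA}\hat u_1}^2-\oP(1). \]
Letting $s\uparrow\bar s$ and using the upper bound proves the first two claims. Finally, since $K\succeq0$, \eqref{eq:order} also gives $\hat l_1\geq\vartheta(s)\norm{P_{V^\perp}\hat u_1}^2-\oP(1)$ for $s<s_*$. Letting $s\uparrow s_*$ proves the third.
\end{proof}

Theorem~\ref{thm:loop} follows by induction on $t$. Along any subsequence on which $\hat\lambda^{(t)}\to\lambda^{(t)}$ and $P_{\SA}\hat v^{(t)}\to0$ almost surely, apply Lemma~\ref{lemma:step} conditionally on the previous samples. It remains to check that $\Lambda(\lambda)/\vartheta(s_*)\leq C_\gamma\lambda$. This ratio is at most $1$. As $\lambda\downarrow0$, its numerator is $O(\lambda^{3/2})$ by Proposition~\ref{prop:map}(i), and its denominator is at least a positive constant times $\sqrt\lambda$ by~\eqref{eq:small-lambda} below.

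\subsection{Proofs of Proposition~\ref{prop:map} and Corollary~\ref{cor:trap}}\label{sub:proof-map}

We will use that $\E H\leq s/(1+s)$. This follows from Jensen's inequality, since $\sqrt\lambda\,e^{(1-\lambda)N^2/2}$ has mean one for $\lambda>0$.

\begin{proof}[Proof of Proposition~\ref{prop:map}]
(i) The function $\min(\vartheta,\kappa)$ is jointly continuous in $(\lambda,s)$, negative for $s\leq\gamma$, and at most $1/s$. As its maximum is positive, $\Lambda$ is continuous. Differentiating the integrals in~\eqref{eq:two-functions} gives
\[ \frac{\partial\vartheta}{\partial\lambda}=\frac{\E(H^2(N^2-1))}{2\lambda s},\qquad\frac{\partial\kappa}{\partial\lambda}=\frac{\E(H^2N^2(N^2-1))}{2s}. \]
Each numerator is the covariance of two nondecreasing functions of $N^2$, hence nonnegative. So $\Lambda$ is nondecreasing.

Let $H^0_u=ue^{N^2/2}/(1+ue^{N^2/2})$, and let $u_\gamma$ solve $\E H^0_u=\gamma$. For fixed $u>0$, as $\lambda\downarrow0$,
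\begin{equation}\label{eq:small-lambda}
\frac{\vartheta(u/\sqrt\lambda)}{\lambda^{1/2}}\to\frac{\E H^0_u-\gamma}u,\qquad\frac{\kappa(u/\sqrt\lambda)}{\lambda^{3/2}}\to\frac{\E(H^0_uN^2)}u.
\end{equation}
If $u>u_\gamma$, this shows that $\Lambda(\lambda)\geq\kappa(u/\sqrt\lambda)$ for small $\lambda$. If $u<u_\gamma$, then $\vartheta<0$ on $(0,u/\sqrt\lambda]$ for small $\lambda$, so $\Lambda(\lambda)\leq\kappa(u/\sqrt\lambda)$. Letting $u\to u_\gamma$ gives the claim with $c_\gamma=\E(H^0_{u_\gamma}N^2)/u_\gamma$.

(ii) By definition, $\Lambda(\lambda)\geq\lambda$ if and only if some $s>0$ satisfies $s\leq\E(HN^2)$ and $\E H-\lambda s\geq\gamma$. The maximum defining $\Gamma$ is attained by compactness, and the objective vanishes at the feasible points with $\lambda s=0$. So $\gamma\leq\Gamma(\lambda^{(0)})$ if and only if $\Lambda(\lambda)\geq\lambda$ for some $\lambda\in(0,\lambda^{(0)}]$. In that case $\lambda^{(t)}\geq\lambda$ for all $t$, by monotonicity.

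Otherwise $\lambda^{(t)}$ decreases, and its limit is $0$ by continuity. By (i), $y_t=\log(1/\lambda^{(t)})$ satisfies $|y_{t+1}-\frac32y_t|\leq C$. Hence $(2/3)^ty_t$ converges, to a limit that is at least $(2/3)^t(y_t-2C)$ for every $t$. This limit is positive since $y_t\to\infty$.

(iii) Feasible points have $s<1$, so $\Gamma<1/2$. Let $\Gamma_0(\lambda)$ be the maximum of $\E H-\lambda s$ over the feasible $s$ for a given $\lambda$. A value $s>0$ is feasible exactly when $\kappa(s)\geq\lambda$. Fix $\tau>0$ and set
\[ T=\tau\lambda^{-1/3},\qquad s=\lambda^{-1/2}e^{-T},\qquad y_0=\sqrt{\frac{2T\lambda}{1-\lambda}}\sim\sqrt{2\tau}\,\lambda^{1/3}. \]
At the point $y_0u$, the ratio $\varphi_\lambda/(\varphi_\lambda+s\varphi_1)$ equals $1/(1+e^{T(u^2-1)})$. As $\lambda\downarrow0$ it tends to $1$ for $|u|<1$ and to $0$ for $|u|>1$. Dominated convergence in~\eqref{eq:two-functions} gives
\[ \frac{\E H}s\sim\frac{2y_0}{\sqrt{2\pi}}\gg\lambda,\qquad\kappa(s)\sim\frac{2y_0^3}{3\sqrt{2\pi}}\sim\Big(\frac\tau{\tau_*}\Big)^{3/2}\lambda,\qquad\tau_*=\Big(\frac{9\pi}{16}\Big)^{1/3}. \]
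If $\tau>\tau_*$, then for small $\lambda$ this $s$ is feasible and $\Gamma_0(\lambda)\geq\E H-\lambda s\geq\lambda s$. If $\tau<\tau_*$, then for small $\lambda$ all feasible values are below this $s$, and $\Gamma_0(\lambda)\leq s$. Thus $\log(1/\Gamma_0(\lambda))\sim\tau_*\lambda^{-1/3}$. The same holds for $\Gamma(\lambda)=\sup_{\lambda'\leq\lambda}\Gamma_0(\lambda')$. In particular the nondecreasing function $\Gamma$ is positive on $(0,1]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trap}]
By Proposition~\ref{prop:map}(ii), $\lambda^{(t)}\to0$ exactly when $\gamma>\Gamma(\lambda^{(0)})$. It remains to check~\eqref{eq:hidden} in that case. In (i) it is assumed. In (ii) the sequence $\lambda^{(t)}$ decreases, so
\[ 4\lambda^{(t)}\log(\sqrt2/\gamma)\leq4\lambda^{(0)}\log\big(\sqrt2/\Gamma(\lambda^{(0)})\big)=O\big((\lambda^{(0)})^{2/3}\big). \]
This is smaller than $l_1$ once $\lambda^{(0)}$ is small enough.
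\end{proof}

\begin{thebibliography}{99}

\bibitem{ADK} J.~Alt, R.~Ducatez and A.~Knowles. Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs. \emph{Ann. Probab.} 49 (2021).

\bibitem{BFMS} J.~Beh, E.~Flayac, J.~Morio and F.~Simatos. Consistency considerations for rare-event importance sampling. arXiv:2611.10094 (2026).

\bibitem{BMS} J.~Beh, J.~Morio and F.~Simatos. Phase transition for conditional covariance matrices estimated by importance sampling, and implications for cross-entropy schemes in high dimension. arXiv:2511.11351 (2025).

\bibitem{BSS} J.~Beh, Y.~Shadmi and F.~Simatos. Insight from the Kullback--Leibler divergence into adaptive importance sampling schemes for rare event analysis in high dimension. \emph{Ann. Appl. Probab.} 35 (2025).

\bibitem{BP} H.~Bercovici and V.~Pata, with an appendix by P.~Biane. Stable laws and domains of attraction in free probability theory. \emph{Ann. of Math.} 149 (1999).

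\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BBCR} D.~Bocchi, G.~Biroli, C.~Cammarota and F.~Ricci-Tersenghi. Discontinuous BBP transitions. arXiv:2604.27992 (2026).

\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28 (2018).

\bibitem{EMS} M.~El Masri, J.~Morio and F.~Simatos. Optimal projection to improve parametric importance sampling in high dimension. arXiv:2107.06091 (2021).

\bibitem{EG} P.~Embrechts and C.~M. Goldie. On closure and factorization properties of subexponential and related distributions. \emph{J. Austral. Math. Soc. Ser. A} 29 (1980).

\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50 (1985).

\bibitem{HS} T.~Hasebe and N.~Sakuma. Unimodality of Boolean and monotone stable distributions. arXiv:1403.2487 (2014).

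\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} (2015).

\bibitem{KZM} F.~Kova\v{c}evi\'c, Y.~Zhang and M.~Mondelli. Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. arXiv:2502.01583 (2025).

\bibitem{LL} Y.~M. Lu and G.~Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. \emph{Inf. Inference} 9 (2020).

\bibitem{MM} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.} 19 (2019).

\bibitem{Peche} S.~P\'ech\'e. Limiting ESD for a weighted sample covariance matrix. arXiv:2610.40368 (2026).

\bibitem{SW} R.~Speicher and R.~Woroudi. Boolean convolution. In \emph{Free Probability Theory}, Fields Inst. Commun. 12 (1997).

\bibitem{SV} N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41 (2013).

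\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. In \emph{Proc. Conference on Learning Theory} (2015).

\bibitem{TY} K.~Tikhomirov and P.~Youssef. Outliers in spectrum of sparse Wigner matrices. \emph{Random Structures Algorithms} 58 (2021).

\end{thebibliography}

\end{document}
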